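# Polynomial-Time Online Learning against All Stationary Policies in Mixing MDPs with Adversarially Chosen Noisy Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes (MDPs) whose transition kernels and losses are chosen by an oblivious adversary and revealed after each round. Suppose that there are $A$ actions, that the kernels mix uniformly in time $\tau$, and that every next-state distribution has a density of second moment at most $C$ with respect to a known reference distribution. The learner can sample from the reference distribution and evaluate past densities and losses. We give an algorithm with expected regret $\mathrm{poly}(C,\tau,A)\sqrt{T\log T}$ against *every* measurable stationary policy. Its running time is $T^{\mathrm{poly}(C,\tau,A)}$, a polynomial when $C,\tau,A$ are fixed. Neither bound depends on the state space, and no continuity is assumed. The result covers arbitrary bounded nonlinear dynamics with Gaussian noise, in any dimension.

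We also examine the role of the noise. A second algorithm runs in time polynomial in all parameters, with a sublinear regret exponent that depends on $C,\tau,A$. For mixing kernels whose next-state distributions come from a given family, sublinear regret against all policies is possible exactly when the family is uniformly integrable, and it is then possible in polynomial time. Finally, making both the time exponent and the regret exponent independent of $C$ would give new algorithms for learning parity with noise.

## 1 Introduction

A controller often faces two kinds of uncertainty. The response of the system may change in ways that no statistical model describes, and each step may also be blurred by ordinary random noise. The first kind makes learning computationally hard. This paper shows that the second can make it tractable again.

We use the game of Abbasi-Yadkori, Bartlett, Kanade, Seldin and Szepesvári [1], with state space $\mathcal X$ and a finite action set $\mathcal A$.

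1. Before play begins, an adversary fixes kernels $m_1,\dots,m_T$ and losses $\ell_1,\dots,\ell_T:\mathcal X\times\mathcal A\to[0,1]$.
2. In round $t$:
   - (a) the learner sees $x_t$ and selects $a_t$;
   - (b) it pays $\ell_t(x_t,a_t)$ and moves to $x_{t+1}\sim m_t(\cdot|x_t,a_t)$;
   - (c) it gains black-box access to $m_t$ and $\ell_t$.

A (stationary) policy is a measurable map $\pi$ from states to distributions over actions. Let $(x_t^\pi,a_t^\pi)$ be its trajectory under the same kernels and the same initial distribution. The regret against $\pi$ is
$$R_T(\pi)=\sum_{t=1}^T\ell_t(x_t,a_t)-\sum_{t=1}^T\ell_t(x_t^\pi,a_t^\pi).$$

Under uniform mixing, [1] obtains regret of order $\sqrt{T\log|\Pi|}$ against a finite class $\Pi$ by keeping one weight per policy. Competing with all policies in this way takes time exponential in $|\mathcal X|$. When $\mathcal X$ is infinite it gives no bound, because the set of all policies has no finite uniform cover. The same paper reduces noisy parity to the adversarial problem, and its preprint version asks for an efficient algorithm in the general case. We give one for mixing kernels with a fixed amount of noise.

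### 1.1 Related Work

Even-Dar et al. [2] obtain $O(\sqrt T)$ regret efficiently when the kernel is fixed. The bounds of Yu and Mannor [3] and Jin et al. [4] allow changing kernels, but include a variation term that can be linear in $T$. Bhatia and Sridharan [5] bound the minimax regret of learning with dynamics through the complexity of a policy class. For episodic problems with bandit feedback, regret is exponential in the horizon [6, 7], or in the number of adversarial steps [8]. Liu et al. [9] prove computational hardness even when the opponent's policy is revealed after each episode. We know of no earlier algorithm, efficient or not, with sublinear regret against all measurable policies under our assumptions.

Density bounds also underlie smoothed online learning [10], and Blanchard et al. [11] study which families of distributions make VC classes learnable. In that model the learner sees only a sample, so the comparison class must be restricted. Here the feedback consists of functions, but the learner's actions affect later states.

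We borrow several tools. Xu [12] controls a system by following an average of counterfactual trajectories; Lemma 8 is similar in spirit, but accepts forecasts that are not such averages. It uses flow penalties as in [13], and the interleaving method for delayed feedback [14]. Enumerating the corrections of a mistake-bounded learner is due to Ben-David et al. [15]. Perturbation series for Markov chains go back to Schweitzer [16]. The matrix update with a quadratic correction is from Steinhardt and Liang [17]. Matrix relaxations for improper learning appear in [18, 19], and kernel relaxations in [20]. We also use tensor trains [21] and random discretization [22].

### 1.2 Our Contributions

Our main result, Theorem 1, assumes uniform mixing and a second-moment bound on the transition densities. For fixed parameters and a fixed number of actions, it gives $O(\sqrt{T\log T})$ regret against all policies in polynomial time. The rate is optimal up to the logarithm, since regret is $\Omega(\sqrt T)$ already with one state [23]. The main new step shows that a cover of *constant* accuracy suffices for this rate, provided that the remaining error is learned by matrix exponential weights.

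Theorem 4 gives a fully polynomial algorithm with a weaker rate under the same assumptions. Theorem 5 determines which families of next-state distributions permit sublinear regret under mixing. Theorem 6 gives evidence that the dependence of the exponents on the noise cannot be removed from both time and regret.

**Organization:** Section 3 states the main result and explains its proof. Section 4 contains the other three theorems. The remaining proofs are in Appendices A and B.

## 2 Notations

The state space $\mathcal X$ is a standard Borel space, $A=|\mathcal A|\ge2$, $\mathcal Z=\mathcal X\times\mathcal A$, and $T\ge2$. We write $z=(x,a)$ and $z_j=(x_j,a_j)$. Logarithms are natural, and $[k]=\{1,\dots,k\}$.

The total variation norm of a signed measure is $\|\cdot\|_1$. Measures act on kernels from the left. We put $P_t^\pi(x,\cdot)=\sum_a\pi(a|x)m_t(\cdot|x,a)$. For a measure $u$ on $\mathcal X$, the measure $u\otimes\pi$ on $\mathcal Z$ is $u(dx)\pi(a|x)$. For a measure $\mu$ on $\mathcal Z$, its state marginal is $\mu^{\mathcal X}$, and $g\cdot\mu=\int g\,d\mu$. The laws of $x_t^\pi$ and $(x_t^\pi,a_t^\pi)$ are $u_t^\pi$ and $d_t^\pi$.

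## 3 Online MDP Problems with Noisy Transitions

**Assumption A1 (Uniform Mixing).** With $\gamma=e^{-1/\tau}$, for all $t$, all states $x\ne x'$ and all actions $a,a'$,
$$\|m_t(\cdot|x,a)-m_t(\cdot|x',a')\|_1\le2\gamma .$$

By Dobrushin's formula for the contraction coefficient, this is equivalent to the assumption in [1]. It gives $\|uP_t^\pi\|_1\le\gamma\|u\|_1$ for every policy $\pi$ and every signed measure $u$ of total mass zero. We write $H=1/(1-\gamma)\le1+\tau$.

**Assumption A2 (Noise).** There are a probability measure $\nu$ and a constant $C\ge1$ such that, for all $t$ and $z$,
$$m_t(dy|z)=p_t(y|z)\,\nu(dy),\qquad\int p_t(y|z)^2\,\nu(dy)\le C .$$

The learner knows $T$, $\tau$ and $C$. Running time counts real arithmetic operations (including square roots and comparisons), uniform random draws, samples from $\nu$, equality tests between states, and evaluations of past densities $p_s(y|z)$ and losses $\ell_s(z)$.

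Figure 1 shows the algorithm for finite $\mathcal X$. On a general space, the learner simulates it on random finite samples of states (Appendix A.5).

> Start two copies of the forecaster of Appendix A.4, one for odd rounds and one for even rounds.
>
> **For** $t=1,\dots,T$:
> 1. Obtain $\mu_t\in\mathbb R^{\mathcal Z}$ from the copy responsible for round $t$.
> 2. Play $a$ with probability proportional to $\max\{\mu_t(x_t,a),0\}$, or uniformly if all these numbers vanish.
> 3. If $t>1$, compute $g_{t-1}$ from (3) and give it to the other copy.
> 4. Observe $m_t$ and $\ell_t$.

*Figure 1: The algorithm on a finite state space.*

**Theorem 1.** *Under Assumptions A1 and A2, there is an algorithm with running time $T^{\mathrm{poly}(C,\tau,A)}$ such that, for every initial distribution and every policy $\pi$,*
$$\mathbb E[R_T(\pi)]\le\mathrm{poly}(C,\tau,A)\sqrt{T\log T}.$$
*Both polynomials are universal. In particular, they do not depend on $\mathcal X$ or $\nu$.*

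**Corollary 2.** *Fix $r>0$ and $A$. Let $\mathcal X=\mathbb R^d$ and*
$$x_{t+1}=f_t(x_t,a_t)+w_t,$$
*where the $w_t$ are independent $N(0,I_d)$ vectors and the adversary chooses arbitrary measurable maps $f_t$ with $\|f_t(x,a)\|_2\le r$. There is an algorithm with expected regret $O(\sqrt{T\log T})$ against every policy. It uses $\mathrm{poly}(T)$ Gaussian samples and evaluations of past $f_s$ and $\ell_s$, and $d\cdot\mathrm{poly}(T)$ elementary operations. The constants and degrees depend only on $r$ and $A$.*

**Remark 3.** The exponent in our proof is very large, so Theorem 1 establishes tractability and is not a practical method. On a finite space, A2 always holds with uniform $\nu$ and $C=|\mathcal X|$. Thus $C$ acts as an effective number of states.

### 3.1 Proof Sketch

We first remove the control problem. It suffices to forecast $d_t^\pi$ with small regret under linear losses. The forecasts need not be distributions, because a convex penalty converts them into actions.

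For finite $\mathcal X$, policies lie in the unit ball of $L^2(\nu;\mathbb R^{\mathcal A})$, and $d_t^\pi$ is a polynomial in $\pi$. This suggests two methods. One can enumerate approximations to $\pi$, but accuracy $T^{-1/2}$ calls for too many of them. One can also treat the polynomial as a linear function of the tensor powers of $\pi$. Its coefficient norms grow exponentially with the degree, and this loses the $\sqrt T$ rate.

We combine the two. We enumerate polynomially many policy sequences, called *guides*. For every $\pi$, some guide reproduces the effect of $\pi$ between consecutive noisy transitions to a constant accuracy $\varepsilon$. Expanding around a guide gives
$$g\cdot d_t^\pi=\sum_{k\ge1}\langle F_{t,k}[g],\pi^{\otimes k}\rangle. \tag{1}$$
The norm of $F_{t,k}[g]$ is still bounded only by $B^k$, where $B=4H\sqrt{CA}$. However, inserting $\pi$ into either half of its coordinates improves this bound by a factor of about $\varepsilon^{k/4}$.

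We therefore flatten the tensor into a matrix and apply matrix exponential weights. The regret of this method depends on the norm of the matrix *applied to the comparator*, which is about $(B\varepsilon^{1/4})^k$. A sufficiently small constant $\varepsilon$ makes these quantities summable over $k$.

## 4 The Role of the Noise

We now study how the guarantees change as the noise becomes weaker.

### 4.1 A Fully Polynomial Algorithm

Without the guides, the degree of the running time becomes an absolute constant.

**Theorem 4.** *Under Assumptions A1 and A2, there is an algorithm with running time $\mathrm{poly}(T,C,\tau,A)$ such that every policy $\pi$ satisfies*
$$\mathbb E[R_T(\pi)]=O\big(HA\sqrt C\;T^{1-\delta}\big),\qquad\delta=\frac1{2+2H\log(2CA)}.$$

The proof is in Appendix B.

### 4.2 Learnable Families of Distributions

Call a nonempty family $\mathcal Q$ of distributions on $\mathcal X$ *uniformly integrable* if some probability measure $\nu$ dominates its members and
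$$\omega(L):=\sup_{q\in\mathcal Q}\int\Big(\frac{dq}{d\nu}-L\Big)_+d\nu\to0\qquad\text{as }L\to\infty.$$

**Theorem 5.** *Fix $\tau$, $A$ and $\mathcal Q$. Let the adversary choose any kernels that satisfy A1 and have $m_t(\cdot|z)\in\mathcal Q$ for all $t,z$.*

*(a) If $\mathcal Q$ is uniformly integrable, an algorithm with access to samples from $\nu$ and to past densities and losses achieves expected regret $o(T)$ in time $\mathrm{poly}(T)$, uniformly over adversaries and policies.*

*(b) Otherwise there is $c>0$ such that, for every $T$ and every algorithm, some adversary and some policy give $\mathbb E[R_T(\pi)]\ge c(T-1)$.*

*Proof.* Part (a) is proved in Appendix B. For (b) we use an elementary form of the control-measure argument of [24]. For a finite subfamily of $\mathcal Q$, consider the measure $\lambda$ whose density is the pointwise maximum of their densities with respect to their sum.

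Suppose that for every $j\ge1$ some such measure $\lambda_j$ satisfies $\sup_q\|(q-\lambda_j)_+\|_1\le1/j$. Put $\nu=\sum_j2^{-j}\lambda_j/\|\lambda_j\|_1$. Then $\sup_q\|(q-L\nu)_+\|_1\to0$, so $\mathcal Q$ is uniformly integrable.

Hence, in case (b), there is $\epsilon>0$ such that we can choose $q_1,q_2,\dots$ successively, each adding at least $\epsilon$ to the mass of the maximum. Partition $\mathcal X$ into $S_1,\dots,S_{T-1}$ according to which of $q_1,\dots,q_{T-1}$ has the largest density. Then $\sum_{t<T}q_t(S_t)\ge\epsilon(T-1)$.

Let $m_t(\cdot|z)=q_t$ for all $z$, so that A1 holds. Draw $b_1,b_2,\dots$ independently and uniformly from two fixed actions. Set $\ell_1=0$ and $\ell_{t+1}(x,a)=\mathbb I\{a\ne b_t\}$. The learner's expected loss in round $t+1$ is at least $1/2$. The policy that plays $b_s$ on $S_s$ for each $s$ has expected loss $(1-q_t(S_t))/2$. Some realization of $(b_t)$ therefore gives expected regret at least $\epsilon(T-1)/2$. □

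### 4.3 Hardness Result

In learning parity with noise (LPN), one must recover $s\in\{0,1\}^n$ from independent samples $(\xi,y)$. Here $\xi\in\{0,1\}^n$ is uniform, and $y$ is $(-1)^{\xi\cdot s}$ times an independent sign of known mean $\alpha>0$. The reduction in [1] uses deterministic graphs. We adapt it to kernels that are both mixing and noisy.

**Theorem 6.** *Let $c>0$ and $\delta\in(0,1)$, and let $f\ge1$ be any function. Consider finite MDPs with two actions that satisfy A1 with $\gamma=1/2$ and A2 with uniform $\nu$. Suppose that an algorithm for these MDPs runs in time $f(C)(|\mathcal X|T)^c$ and has expected regret at most $f(C)|\mathcal X|^cT^{1-\delta}$ against every policy. Then, for every $b\in[n]$, LPN can be solved with probability at least $2/3$ in time*
$$\big(f(2^{b+1})\,2^{b+n/b}/\alpha\big)^{c'},$$
*where $c'$ depends only on $c$ and $\delta$.*

*Proof.* Let $k=\lceil n/b\rceil$. Pad $\xi$ with random bits and $s$ with zeros, and split them into $k$ blocks $\xi_j,s_j$ of length $b$. The states are triples $(j,w,h)\in[k]\times\{0,1\}^b\times\{\pm1\}$, and the actions are $\pm1$. Each sample defines an episode with rounds $0,\dots,k$.

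(i) In round $0$, every state and action lead to $(j,\xi_j,1)$ with $j$ uniform.

(ii) In later rounds, action $a$ at a state with sign $h$ leads to $(j,\xi_j,h')$. The index $j$ is fresh and uniform. Independently, $h'=ha$ with probability $3/4$, and $h'=-ha$ otherwise.

(iii) The loss is $(1-yha)/2$ in round $k$ and zero in the other rounds.

Assumption A1 holds with $\gamma=1/2$, and A2 holds with $C=2^{b+1}$.

Consider the policy that plays $(-1)^{w\cdot s_j}$ at $(j,w,h)$, and put $\chi_j=(-1)^{\xi_j\cdot s_j}$. Its expected loss per episode is
$$\frac12-\alpha2^{-k}\,\mathbb E\Big[\prod_{j}\chi_j\cdot\Big(\frac1k\sum_j\chi_j\Big)^k\Big].$$
Expand the power into $k^k$ terms. Every resulting product of the $\chi_j$ has expectation $0$ or $1$, and at least $k!$ of them equal $1$ identically. Since $k!/k^k\ge e^{-k}$, the expected loss is at most $1/2-\Delta$, where $\Delta=\alpha(2e)^{-k}$.

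Run the algorithm for $M=\lceil(2(k+1)f(C)|\mathcal X|^c/\Delta)^{1/\delta}\rceil$ episodes. Its expected average loss per episode is at most $1/2-\Delta/2$. If the labels are instead independent uniform signs, this expectation is $1/2$, because $y$ is revealed only after the last action of its episode. Thus $O(\Delta^{-2}\log(2n))$ independent runs distinguish the two cases with error at most $1/(3n)$.

To find the $i$th bit of $s$, replace the $i$th bit of each $\xi$ by a fresh random bit. The result is the original distribution if that bit of $s$ is zero. Otherwise the labels become independent uniform signs. Apply the test for each $i$. □

**Remark 7.** If $f$ is a polynomial, the choice $b=\lceil\sqrt n\rceil$ solves LPN with constant $\alpha$ in time $2^{O(\sqrt n)}$. The best known bound is $2^{O(n/\log n)}$ [25]. For arbitrary $f$, constant values of $b$ give time $O_\lambda(2^{\lambda n}\alpha^{-c'})$ for every $\lambda>0$, with $c'$ independent of $\lambda$. We know of no such algorithm: in [25], the exponent of $1/\alpha$ grows as $\lambda\to0$. Unless one exists, either the time exponent must depend on $C$, as in Theorem 1, or the regret exponent must, as in Theorem 4.

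## References

[1] Y. Abbasi-Yadkori, P. L. Bartlett, V. Kanade, Y. Seldin, and Cs. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NIPS*, 2013. Preprint version by Abbasi-Yadkori, Bartlett and Szepesvári: arXiv:1303.3055.

[2] E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

[3] J. Y. Yu and S. Mannor. Arbitrarily modulated Markov decision processes. *CDC*, 2009.

[4] T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*, 2023.

[5] K. Bhatia and K. Sridharan. Online learning with dynamics: A minimax perspective. *NeurIPS*, 2020.

[6] Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.

[7] Y. Wang, K. Ji, M. Shi, and S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.

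[8] O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

[9] Q. Liu, Y. Wang, and C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. *ICML*, 2022.

[10] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[11] M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

[12] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

[13] Y. Abbasi-Yadkori, P. L. Bartlett, and A. Malek. Linear programming for large-scale Markov decision problems. *ICML*, 2014.

[14] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

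[15] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[16] P. J. Schweitzer. Perturbation theory and finite Markov chains. *Journal of Applied Probability*, 1968.

[17] J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.

[18] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[19] P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.

[20] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

[21] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.

[22] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.

[23] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

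[24] R. G. Bartle, N. Dunford, and J. Schwartz. Weak compactness and vector measures. *Canadian Journal of Mathematics*, 1955.

[25] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.

## A Proofs of Section 3

In Sections A.1–A.4, the space $\mathcal X$ has $N$ elements, $\nu$ has full support, $x_1\sim\nu$, and A1 and A2 hold. For $s\le0$ we set $m_s(\cdot|z)=\nu$ and $p_s\equiv1$.

### A.1 From Forecasts to Actions

A *forecaster* is a deterministic algorithm that is called in some set of rounds $I\subseteq[T]$. In round $t\in I$ it knows $m_1,\dots,m_{t-1}$ and outputs $\mu_t\in\mathbb R^{\mathcal Z}$. Before its next call, it receives $g_t\in[-1,1]^{\mathcal Z}$. It has *regret $R$* if
$$\sum_{t\in I}g_t\cdot(\mu_t-d_t^\pi)\le R$$
for every $I$, every admissible kernel sequence, every sequence $(g_t)$ and every policy $\pi$.

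**Lemma 8.** *With a forecaster of regret $R$, the algorithm in Figure 1 has expected regret at most $12HR$. Its policy $\sigma_t$ in round $t$ is a deterministic function of $(m_s,\ell_s)_{s<t}$.*

*Proof.* Let $\mu_t'$ be the normalized positive part of $\mu_t$, or the uniform distribution if that part is zero. Then $\mu_t'=(\mu_t')^{\mathcal X}\otimes\sigma_t$, and
$$n_t:=\|\mu_t-\mu_t'\|_1=\max\Big\{\|\mu_t\|_1-1,\ 1-\sum_z\mu_t(z)\Big\}.$$
This is a convex function of $\mu_t$ with subgradients in $[-1,1]^{\mathcal Z}$. Define the residuals $e_1=\mu_1^{\mathcal X}-\nu$ and $e_t=\mu_t^{\mathcal X}-\mu_{t-1}m_{t-1}$ for $t>1$. Consider the convex function
$$\Phi(\mu_1,\dots,\mu_T)=\sum_{t=1}^T\big(\ell_t\cdot\mu_t+H\|e_t\|_1+3Hn_t\big).$$
Both penalties vanish at $(d_t^\pi)_t$, where $\Phi$ equals the expected loss of $\pi$.

Let $u_t$ be the law of the learner's state, and put $\kappa_t=\|u_t-(\mu_t')^{\mathcal X}\|_1$. By A1,
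$$\kappa_t\le\gamma\kappa_{t-1}+\|e_t\|_1+n_{t-1}+n_t,\qquad\kappa_0=n_0=0.$$
Hence $\sum_t\kappa_t\le H\sum_t(\|e_t\|_1+2n_t)$. The learner's expected loss in round $t$ is at most $\ell_t\cdot\mu_t+n_t+\kappa_t$. Therefore
$$\mathbb E[R_T(\pi)]\le\Phi(\mu_1,\dots,\mu_T)-\Phi(d_1^\pi,\dots,d_T^\pi).\tag{2}$$

Let $r_t$ be a subgradient of $n_t$ at $\mu_t$, put $e_{T+1}=0$, and define
$$g_t(x,a)=\frac{\ell_t(x,a)}{6H}+\frac16\Big(\operatorname{sign}e_t(x)-\sum_ym_t(y|x,a)\operatorname{sign}e_{t+1}(y)+3r_t(x,a)\Big).\tag{3}$$
Then $|g_t|\le1$, and $6H(g_1,\dots,g_T)$ is a subgradient of $\Phi$ at the forecasts. The vector $g_t$ is available once $\mu_{t+1}$ has been produced, which is before its copy of the forecaster is called again. By convexity, (2) is at most $6H\sum_tg_t\cdot(\mu_t-d_t^\pi)\le12HR$. □

### A.2 Guides

Let $E$ be $\mathbb R^{\mathcal Z}$ with the inner product $\langle v,w\rangle=\sum_{x,a}\nu(x)v(x,a)w(x,a)$. Tensor powers of $E$ carry the induced inner products. The policies form a closed convex subset of the unit ball of $E$. Set
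$$B=4H\sqrt{CA},\qquad\varepsilon=(2B)^{-6},\qquad\rho=\frac{\varepsilon}{C\sqrt A},\qquad K=\lceil\rho^{-2}\rceil.$$

For $s\in[T]$, $z\in\mathcal Z$ and $y\in\mathcal X$, define $v_{s,z,y}\in E$ by
$$v_{s,z,y}(x',a')=p_{s-1}(x'|z)\,p_s(y|x',a').$$
The *correction* $(s,z,y,\pm)$ replaces a policy $w$ by the projection of $w\pm\rho\,v_{s,z,y}/\|v_{s,z,y}\|$ onto the set of policies. It does nothing if $v_{s,z,y}=0$. The projection is a Euclidean projection onto the simplex at each state.

A *script* is a list of at most $K$ corrections. There are at most $(2TN^2A+1)^K$ scripts, and they can be listed before the game starts. Each script defines a *guide* $(\hat\pi_s)$. The policy $\hat\pi_0$ is uniform, and $\hat\pi_s$ is obtained from $\hat\pi_{s-1}$ by applying, in order, the listed corrections with time index $s$. Thus $\hat\pi_s$ is known once $m_s$ is revealed.

Write $\hat P_s=P_s^{\hat\pi_s}$. A guide is *accurate for $\pi$* if, for all $s$ and $z$, the signed measure
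$$\zeta_{s,z}=m_{s-1}(\cdot|z)\,(P_s^\pi-\hat P_s)$$
has a density of $L^2(\nu)$ norm at most $\varepsilon$.

**Lemma 9.** *For every admissible kernel sequence and every policy $\pi$, some script gives a guide that is accurate for $\pi$.*

*Proof.* Build the script in time order. At time $s$, while the current policy $w$ has $|\langle v,\pi-w\rangle|>\rho\|v\|$ for some $v=v_{s,z,y}$, apply the corresponding correction with the sign of $\langle v,\pi-w\rangle$. This decreases $\|\pi-w\|^2$ by more than $\rho^2$. That quantity starts below $1$, so at most $K$ corrections occur in total.

The density of $\zeta_{s,z}$ at $y$ is $\langle v_{s,z,y},\pi-\hat\pi_s\rangle$. By A2, its squared norm is at most
$$\rho^2\sum_y\nu(y)\|v_{s,z,y}\|^2\le\rho^2AC^2=\varepsilon^2.\qquad\square$$

### A.3 Expansion around a Guide

Fix a guide and a policy $\pi$. A *link* is a function $\Gamma:\mathcal Z\times\mathcal X\to\mathbb R$. Define
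$$\|\Gamma\|_{\infty,2}=\max_z\|\Gamma(z;\cdot)\|_{L^2(\nu)},\qquad(\Gamma\circ\Gamma')(z;y)=\sum_{x',a'}\nu(x')\Gamma(z;x')\pi(a'|x')\Gamma'((x',a');y).$$
Composition is associative. Since the $L^1(\nu)$ norm is at most the $L^2(\nu)$ norm,
$$\|\Gamma\circ\Gamma'\|_{\infty,2}\le\|\Gamma\|_{\infty,2}\|\Gamma'\|_{\infty,2}.\tag{4}$$

Let $G_{0,t}(z;\cdot)$ be the density of $\nu\hat P_1\cdots\hat P_{t-1}$, which does not depend on $z$. For $1\le s<t$, let $G_{s,t}((x,a);\cdot)$ be the density of
$$\big(m_s(\cdot|x,a)-\hat P_s(x,\cdot)\big)\hat P_{s+1}\cdots\hat P_{t-1}.$$
Put $\beta_{0,t}=1$, and $\beta_{s,t}=\gamma^{\max\{t-s-2,0\}}$ for $s\ge1$. Then $\sum_{s=1}^{t-1}\beta_{s,t}\le1+H\le2H$.

**Lemma 10.** *For every guide, $\|G_{s,t}\|_{\infty,2}\le2\sqrt C\beta_{s,t}$. If the guide is accurate for $\pi$, then for $0\le r<s<t$,*
$$\|G_{r,s}\circ G_{s,t}\|_{\infty,2}\le\varepsilon\,(2\sqrt C\beta_{r,s})(2\sqrt C\beta_{s,t}).$$

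*Proof.* For each $z$ we claim that
$$G_{s,t}(z;\cdot)=\sum_{z'}w(z')\,p_{t-1}(\cdot|z')\quad\text{for some }w\text{ with }\|w\|_1\le2\beta_{s,t}.\tag{5}$$
If $s=0$, we can take $w$ to be a distribution. If $s\ge1$ and $t=s+1$, we can take it to be a difference of two distributions. In the remaining case, take
$$w=\Big[\big(m_s(\cdot|x,a)-\hat P_s(x,\cdot)\big)\hat P_{s+1}\cdots\hat P_{t-2}\Big]\otimes\hat\pi_{t-1}$$
and apply A1 to the $t-s-2$ kernels. Now (5) and A2 give the first assertion.

For the second, apply (5) to $G_{r,s}$. It shows that $(G_{r,s}\circ G_{s,t})(z;\cdot)$ is the density of
$$\sum_{z'}w(z')\,\zeta_{s,z'}\hat P_{s+1}\cdots\hat P_{t-1},\qquad\|w\|_1\le2\beta_{r,s}.$$
If $t=s+1$, accuracy bounds the $L^2(\nu)$ norm of each density in this sum by $\varepsilon$. Suppose that $t\ge s+2$. The measure $\zeta_{s,z'}$ has mass zero and $\|\zeta_{s,z'}\|_1\le\varepsilon$. The first $t-s-2$ kernels reduce this bound to $\varepsilon\beta_{s,t}$. By A2, the last kernel produces a density of norm at most $\varepsilon\sqrt C\beta_{s,t}$. In both cases the total is at most $2\varepsilon\sqrt C\beta_{r,s}\beta_{s,t}$, which implies the assertion. □

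For $g\in\mathbb R^{\mathcal Z}$, define $F_{t,k}[g]\in E^{\otimes k}$ by
$$F_{t,k}[g](z_1,\dots,z_k)=g(z_k)\sum_{0=s_0<s_1<\dots<s_k=t}\ \prod_{j=1}^kG_{s_{j-1},s_j}(z_{j-1};x_j),\tag{6}$$
where $z_0$ is arbitrary. This tensor is linear in $g$ and vanishes for $k>t$. It depends on the script and on $m_1,\dots,m_{t-1}$, but not on $\pi$.

**Lemma 11.** *Let $|g|\le1$. For every guide, identity (1) holds and $\|F_{t,k}[g]\|\le B^k$.*

*Suppose also that the guide is accurate for $\pi$. Let $S\subseteq[k]$, and suppose that $S\cap[k-1]$ contains $q$ indices, no two of them consecutive. Then contracting $F_{t,k}[g]$ with $\pi$ in every coordinate of $S$ gives a tensor of norm at most $B^k\varepsilon^q$.*

*Proof.* Telescoping gives
$$u_t^\pi=\nu\hat P_1\cdots\hat P_{t-1}+\sum_{s=1}^{t-1}u_s^\pi(P_s^\pi-\hat P_s)\hat P_{s+1}\cdots\hat P_{t-1}.$$
Regard the density $h_t$ of $u_t^\pi$ as a link that ignores its first argument. The identity becomes $h_t=G_{0,t}+\sum_{s=1}^{t-1}h_s\circ G_{s,t}$. Iterating it and substituting into $g\cdot d_t^\pi=\sum_{x,a}\nu(x)h_t(x)\pi(a|x)g(x,a)$ proves (1).

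For the norm bounds, fix the times in (6). Contracting a coordinate $j<k$ with $\pi$ composes links $j$ and $j+1$. The $q$ specified indices correspond to disjoint pairs of links. Compose these pairs first and apply Lemma 10. Then contract the other coordinates in $S\cap[k-1]$ and apply (4).

After renumbering the $r\le k$ remaining variables, the summand has the form
$$g(z_r)\prod_{j=1}^r\Gamma_j(z_{j-1};x_j),\qquad\text{where}\quad\prod_{j=1}^r\|\Gamma_j\|_{\infty,2}\le\varepsilon^q\prod_{j=1}^k2\sqrt C\beta_{s_{j-1},s_j}.$$
Sum its square, with the weights $\nu$, over $z_r$, then $z_{r-1}$, and so on. This bounds its norm by $A^{r/2}\prod_j\|\Gamma_j\|_{\infty,2}$. If $k\in S$, the final contraction cannot increase the norm, because $\|\pi\|\le1$.

Finally, summing the product of the $\beta$'s over $s_1$, then $s_2$, and so on, gives at most $(2H)^{k-1}$. The total is at most $B^k\varepsilon^q$. The case $S=\emptyset$, $q=0$ does not use accuracy. □

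We record three consequences. Let $i=\lfloor k/2\rfloor$, and regard $F_{t,k}[g]$ as an operator $M_{t,k}[g]:E^{\otimes(k-i)}\to E^{\otimes i}$, with $E^{\otimes0}=\mathbb R$. Put $V_k=4B^22^{-k}$. For every guide and $|g|\le1$,
$$\|M_{t,k}[g]\|_{\rm op}\le B^k=(2B)^{k-2}V_k.\tag{7}$$
For either $S=\{1,\dots,i\}$ or $S=\{i+1,\dots,k\}$, we can take $q\ge\max\{0,(k-2)/4\}$, so that $6q\ge k-2$. An accurate guide therefore satisfies
$$\|M_{t,k}[g]\,\pi^{\otimes(k-i)}\|\le V_k,\qquad\|M_{t,k}[g]^*\,\pi^{\otimes i}\|\le V_k.\tag{8}$$
For $S=[k]$ we can take $q\ge(k-1)/2$. An accurate guide thus also satisfies
$$|\langle F_{t,k}[g],\pi^{\otimes k}\rangle|\le B^k(2B)^{-3(k-1)}\le2^{-k}(2B)^{-2(k-2)}.\tag{9}$$

### A.4 The Forecaster

Let $k_*$ be the largest integer with $(2B)^{k_*-2}\le T^{1/4}$. For each $k\le k_*$, with $i=\lfloor k/2\rfloor$, let
$$\mathcal H_k=\mathbb R\oplus\bigoplus_{\text{scripts}}\big(E^{\otimes i}\oplus E^{\otimes(k-i)}\big).$$
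Define a self-adjoint operator $W_{t,k}[g]$ on $\mathcal H_k$. It is zero on the first summand. On the block of each script it equals
$$\begin{pmatrix}0&M_{t,k}[g]\\M_{t,k}[g]^*&0\end{pmatrix},$$
formed from that script's guide. With $\eta_k=\sqrt{(\log T)/T}\,/(2V_k)$, set
$$U_{t,k}=\sum_{s\in I,\,s<t}\big(\eta_kW_{s,k}[g_s]+\eta_k^2W_{s,k}[g_s]^2\big),\qquad Q_{t,k}=\frac{e^{-U_{t,k}}}{\operatorname{tr}e^{-U_{t,k}}}.$$
Let $\mathbf 1_z$ be the indicator of $z$. The forecast is
$$\mu_t(z)=\sum_{k\le k_*}\operatorname{tr}\big(Q_{t,k}W_{t,k}[\mathbf 1_z]\big).$$

**Lemma 12.** *This forecaster can be implemented in time $(NAT)^{O(K)}$ with regret*
$$R=O\Big(B^2K\log(NAT)\sqrt{T/\log T}\Big).$$

*Proof. Regret.* Fix $k\le k_*$ and drop it from the subscripts of $\eta$, $U_t$ and $Q_t$. Write $W_t=W_{t,k}[g_t]$. By (7) and $\log T\le\sqrt T$, we have $\|\eta W_t\|_{\rm op}\le1/2$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for self-adjoint $X,Y$. Also, $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. Hence, for $t\in I$,
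$$\operatorname{tr}e^{-U_{t+1}}\le\big(1-\eta\operatorname{tr}(Q_tW_t)\big)\operatorname{tr}e^{-U_t}.$$
Every unit vector $\Psi$ satisfies $\log\operatorname{tr}e^{-U_{T+1}}\ge-\langle\Psi,U_{T+1}\Psi\rangle$. Taking logarithms and summing gives
$$\sum_{t\in I}\big(\operatorname{tr}(Q_tW_t)-\langle\Psi,W_t\Psi\rangle\big)\le\frac{\log\dim\mathcal H_k}{\eta}+\eta\sum_{t\in I}\|W_t\Psi\|^2.\tag{10}$$

Given $\pi$, choose a script as in Lemma 9. Let $\Psi$ equal $(\pi^{\otimes i},\pi^{\otimes(k-i)})/\sqrt2$ on that script's block and zero on the other blocks. Choose its coordinate in the summand $\mathbb R$ so that $\|\Psi\|=1$. Then
$$\langle\Psi,W_t\Psi\rangle=\langle F_{t,k}[g_t],\pi^{\otimes k}\rangle,$$
and $\|W_t\Psi\|\le V_k$ by (8). Since $\log\dim\mathcal H_k=O((K+k)\log(NAT))$, the right side of (10) is
$$O\Big(V_k(K+k)\log(NAT)\sqrt{T/\log T}\Big).$$

Now sum over $k\le k_*$, using the same script for every $k$. By linearity, the trace terms for round $t$ sum to $g_t\cdot\mu_t$. By (1) and (9), the comparator terms for round $t$ sum to $g_t\cdot d_t^\pi$, up to an error of at most $\sum_{k>k_*}2^{-k}T^{-1/2}\le T^{-1/2}$. Since $\sum_kV_k(K+k)=O(B^2K)$, the regret bound follows.

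*Running time.* The spaces $E^{\otimes k}$ are never written out. Put $D=TNA$. Call a tensor a *train* if its entries have the form $\Lambda_1(z_1)\cdots\Lambda_j(z_j)$, where the factors are matrices with at most $D$ rows and columns and the product is a scalar. The inner product of two trains is the ordered matrix product
$$\prod_{l=1}^j\Big(\sum_{z}\nu(x)\,\Lambda_l(z)\otimes\Lambda'_l(z)\Big),$$
where $\otimes$ is the Kronecker product. It can be computed in time $\mathrm{poly}(j,D)$.

Formula (6) is a train whose index between factors $j$ and $j+1$ records $(s_j,z_j)$. Splitting at position $i$ writes $M_{t,k}[g]$ as a sum of at most $D$ outer products of trains. Consequently, within one block, the operators $W_{s,k}[g_s]$ for $s<t$ and $W_{t,k}[\mathbf 1_z]$ for $z\in\mathcal Z$ are all supported on the span of $\mathrm{poly}(D)$ known trains.

Gram–Schmidt, applied using the inner products above, gives the matrices of these operators in an orthonormal basis of that span. The operators vanish on its orthogonal complement. The complement therefore contributes its dimension to $\operatorname{tr}e^{-U_{t,k}}$, and nothing to the numerator of the forecast.

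It remains to exponentiate matrices of polynomial size and norm at most $T$. Polynomially many Taylor terms determine $\mu_t$ to within $1/T$ in $\|\cdot\|_1$, which adds at most $1$ to $R$. There are $(NAT)^{O(K)}$ blocks, and $k_*=O(\log T)$. □

### A.5 General State Spaces

We now allow any standard Borel $\mathcal X$ and any initial distribution. A *finite-state algorithm* is one that, as in Lemma 8, chooses its policy in round $t$ as a deterministic measurable function of the earlier kernels and losses.

**Lemma 13.** *Assume A1, and assume that the kernels have densities $p_t$ with respect to $\nu$. Let $L,C\ge1$ and $0<\theta\le1/(20H)$. Suppose that $\tilde p_t=\min\{p_t,L\}$ satisfies, for all $t$ and $z$,*
$$\int(p_t-\tilde p_t)(y|z)\,\nu(dy)\le\theta,\qquad\int\tilde p_t(y|z)^2\,\nu(dy)\le C.$$
*There is $N=\mathrm{poly}(L,1/\theta,A)$ with the following property. Suppose that a finite-state algorithm has expected regret at most $R'$ on all instances that have at most $N$ states, have parameters $2H$ and $2C$, and start from their reference distribution. Then there is an algorithm on $\mathcal X$ with expected regret at most $R'+4H+20H\theta T$. It uses $\mathrm{poly}(T,N,A,1/\theta)$ operations and runs of the finite-state algorithm.*

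*Proof. The sampled MDP.* Let $Y=(y_1,\dots,y_N)$ be an independent sample from $\nu$. Let $\hat\nu$ be its empirical distribution, and let $\hat{\mathcal X}$ be the set of distinct sampled points. For $z\in\hat{\mathcal X}\times\mathcal A$, define
$$\hat m_t(y|z)=\frac{\tilde p_t(y|z)\hat\nu(y)}{c_t(z)},\qquad c_t(z)=\int\tilde p_t(y|z)\,\hat\nu(dy).$$
Replace all rows of $\hat m_t$ by $\hat\nu$ if this kernel is undefined, violates A1 with coefficient $(1+\gamma)/2$, or violates A2 with $\hat\nu$ and $2C$. Restrict the losses to the sampled states, and start from $\hat\nu$. For every $Y$, this is an instance with parameters $2H$ and $2C$.

We claim that, for each fixed $t$ and each fixed measurable $\varphi:\mathcal X\to[-1,1]$,
$$\mathbb E\max_{z\in\hat{\mathcal X}\times\mathcal A}\Big|\int\varphi\,d\hat m_t(\cdot|z)-\int\varphi\,dm_t(\cdot|z)\Big|\le6\theta.\tag{11}$$
For $z=(y_i,a)$ and $z'=(y_j,a')$, consider the functions
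$$\tilde p_t(\cdot|z),\qquad\tilde p_t(\cdot|z)^2,\qquad|\tilde p_t(\cdot|z)-\tilde p_t(\cdot|z')|,\qquad\varphi\,\tilde p_t(\cdot|z).$$
There are at most $4N^2A^2$ of them, each bounded in absolute value by $L^2$. Condition on $y_i$ and $y_j$. These points contribute at most $4L^2/N$ to the difference between an empirical mean and the true mean. If $N\ge8L^2/\theta$, Hoeffding's inequality for the other points shows that this difference exceeds $\theta$ with probability at most $2\exp(-N\theta^2/(8L^4))$. For a suitable $N=\mathrm{poly}(L,1/\theta,A)$, all the differences are therefore at most $\theta$ with probability at least $1-\theta$.

On this event $|c_t(z)-1|\le2\theta$, so normalization moves each row by at most $2\theta$ in $\|\cdot\|_1$. Truncation does not increase the distance between densities. Rows at distinct states are thus at distance at most $2\gamma+5\theta\le1+\gamma$. Their second moments are at most $(C+\theta)/(1-2\theta)^2\le2C$. Hence no replacement occurs, and the maximum in (11) is at most $4\theta$. Off this event it is at most $2$. This proves (11).

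*Transferring losses.* For each $Y$, let $\hat d_t$ be the state-action laws of some sequence of policies in the sampled MDP. Put $\bar d_t=\mathbb E_Y\hat d_t$ and $\bar u_t=\bar d_t^{\mathcal X}$. Averaging the error in (11) against $\hat d_t$, and then taking the supremum over $\varphi$, gives $\|\bar u_{t+1}-\bar d_tm_t\|_1\le6\theta$.

Suppose that policies $\sigma_t$ on $\mathcal X$ satisfy
$$\|\bar u_t\otimes\sigma_t-\bar d_t\|_1\le2\theta.\tag{12}$$
Let $u_t$ be their state laws in the true MDP. By A1,
$$\|u_{t+1}-\bar u_{t+1}\|_1\le\gamma\|u_t-\bar u_t\|_1+8\theta.$$
Consequently $\|u_t\otimes\sigma_t-\bar d_t\|_1\le2\gamma^{t-1}+10H\theta$. The true expected total loss is therefore within $2H+10H\theta T$ of the sampled total loss averaged over $Y$.

This applies to any comparator $\pi$ and its restriction to $\hat{\mathcal X}$, since the left side of (12) is then zero. It remains to achieve (12) when $\hat d_t$ comes from the finite-state algorithm. In that case $\hat d_t$ can be computed from $Y$ and the feedback before round $t$.

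*Choosing an action.* At state $x$ in round $t$, a *trial* proceeds as follows. Draw a fresh $Y$, overwrite a uniformly chosen coordinate by $x$, and compute $\hat d_t$ for the resulting sample. Output each action $a$ with probability
$$r(Y;x,a)=\frac{\hat d_t(x,a)}{N\hat\nu(x)},$$
and otherwise fail. These probabilities sum to at most one because $N\hat\nu(x)\ge1$. The learner makes up to $J=\lceil N/\theta\rceil$ independent trials and plays the first output. If all trials fail, it plays a fixed action.

The trials use fresh randomness and the adversary is oblivious, so this procedure defines a nonrandom policy $\sigma_t$. Let $w(x,a)$ be the probability that one trial outputs $a$, and let $w(x)=\sum_aw(x,a)$. For measurable $S\subseteq\mathcal X$,
$$\hat d_t(S\times\{a\})=\sum_{i=1}^N\mathbb I\{y_i\in S\}\,r(Y;y_i,a).$$
Taking expectations gives $\bar d_t(dx,a)=Nw(x,a)\nu(dx)$. A successful trial thus samples exactly from the conditional action distribution of $\bar d_t$. The probability that all trials fail, averaged over $\bar u_t$, is
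$$\int Nw(x)(1-w(x))^J\,\nu(dx)\le N/J\le\theta.$$
This proves (12).

The regret in the sampled MDP is at most $R'$ for every $Y$. Adding the transfer errors for the learner and the comparator completes the proof. □

### A.6 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Take $\theta=1/(20HT)$ and $L=C/\theta$. By A2, $\int(p_t-L)_+d\nu\le C/L=\theta$. Hence Lemma 13 applies, with $N=\mathrm{poly}(T,C,H,A)$ and additional regret at most $4H+1$.

Use the finite-state algorithm of Lemmas 8 and 12, with parameters $2H$ and $2C$. The regret is
$$O\Big(HB^2K\log(NAT)\sqrt{T/\log T}\Big),$$
where $B=O(H\sqrt{CA})$ and $K=O(H^{12}C^8A^7)$. Since $\log(NAT)=O(\log(CHA)\log T)$ and $H\le1+\tau$, this has the stated form. The running time is $(TCHA)^{O(K)}\le T^{\mathrm{poly}(C,\tau,A)}$. □

*Proof of Corollary 2.* Take $\nu=N(0,I_d)$. Then
$$p_t(y|z)=\exp\big(f_t(z)^\top y-\|f_t(z)\|_2^2/2\big),$$
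whose second moment is $\exp(\|f_t(z)\|_2^2)\le e^{r^2}$. Two Gaussians with identity covariance and means at distance at most $2r$ have $\|\cdot\|_1$ distance at most $2\,\mathbb P(|N(0,1)|\le r)<2$. So A1 and A2 hold with constants that depend only on $r$. One density evaluation needs one evaluation of $f_t$, one exponential and $O(d)$ arithmetic operations. Apply Theorem 1. □

## B Proofs of Theorems 4 and 5(a)

*Proof of Theorem 4.* We first work in the finite setting of Sections A.1–A.4. Let
$$\delta_0=\frac1{2+H\log(CA)},\qquad k=\lceil\delta_0H\log T\rceil,$$
and define $F_t[g]\in E^{\otimes(k+1)}$ by
$$F_t[g](z_0,\dots,z_k)=g(z_k)\prod_{j=1}^kp_{t-k+j-1}(x_j|z_{j-1}).$$
The number $\langle F_t[g],\pi^{\otimes(k+1)}\rangle$ is the expectation of $g$ in round $t$ when $\pi$ is restarted from $\nu$ in round $t-k$. For $|g|\le1$, A1 shows that it differs from $g\cdot d_t^\pi$ by at most $2\gamma^k$. By A2, $\|F_t[g]\|\le V:=\sqrt A\,(CA)^{k/2}$.

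Run gradient descent with $\eta=1/(V\sqrt T)$:
$$w_t=-\eta\sum_{s\in I,\,s<t}F_s[g_s],\qquad\mu_t(z)=\langle w_t,F_t[\mathbf 1_z]\rangle.$$
For any $w$ with $\|w\|\le1$, telescoping $\|w_t-w\|^2$ gives
$$\sum_{t\in I}\langle F_t[g_t],w_t-w\rangle\le\frac1{2\eta}+\frac{\eta TV^2}2=V\sqrt T.$$
Take $w=\pi^{\otimes(k+1)}$. Since $\gamma\le e^{-1/H}$, we have $\gamma^k\le T^{-\delta_0}$. Also $(CA)^{k/2}\le\sqrt{CA}\,T^{1/2-\delta_0}$. The forecaster's regret is therefore at most
$$V\sqrt T+2T\gamma^k\le(A\sqrt C+2)\,T^{1-\delta_0}.$$

Every $F_t[g]$ is a train, so the forecasts take time $\mathrm{poly}(N,A,T)$. Lemma 8 gives a finite-state algorithm with regret $O(HA\sqrt C\,T^{1-\delta_0})$. Apply Lemma 13 with the same $\theta$ and $L$ as in the proof of Theorem 1. Replacing $H,C$ by $2H,2C$ changes $\delta_0$ to $\delta$. □

*Proof of Theorem 5(a).* Put $L=C=1+\log T$ and $\theta=\max\{\omega(L),1/T\}$. Then $\theta\to0$, so $\theta\le1/(20H)$ for all large $T$. Moreover $\int\min\{p_t,L\}^2d\nu\le L=C$. Apply Lemma 13 to the finite-state algorithm just constructed.

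Since $1/\theta\le T$, the running time is polynomial in $T$. The expected regret is
$$O\big(HA\sqrt{\log T}\;T^{1-\delta}+H\theta T\big),\qquad\text{where }1/\delta=2+2H\log\big(2A(1+\log T)\big).$$
For fixed $H$ and $A$ we have $1/\delta=O(\log\log T)$, so both terms are $o(T)$. □
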